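# A Short Proof of the Regret Bound for Ranking in a Growing Digital Library

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delage showed that a ranking engine which learns from clicks by restarted gradient descent has regret at most $10K(T^{3/4}+1)$ after $T$ queries, even as its library and its class of policies grow. Here $K$ controls the permitted growth. We give a short, self-contained proof. It keeps the regret below a single budget, which pays for every round and is unaffected by the choice of restart point. The usual argument requires a summation by parts, an estimate of the sum of the step sizes, and a geometric series. Ours needs none of these, and it yields the slightly better bound $5K(2T)^{3/4}$.

## 1 Introduction

A search engine orders the items that match a query, observes which one the user selects, and adjusts its policy. Meanwhile, items keep entering its library, and more features are needed to tell them apart. One would like the engine to do almost as well as the best policy in hindsight, whatever the users do.

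Delage [3] obtained such a guarantee for an algorithm called Greedy Projection with Exponential Restart (GPER). His main result, Theorem 4.4 of [3], bounds its regret by $10K(T^{3/4}+1)$. The analysis has to handle two time scales: the step size decreases at every round, while the feasible set is replaced and the algorithm restarted whenever the time doubles.

In this paper, we prove that theorem with one invariant. The idea is to measure progress by the *closeness*
$$h(\theta)=2-\frac{\|\theta-u\|^2}{D^2},$$
where $u$ is the competing parameter and $D$ is the diameter of the feasible set. Since $h\ge1$, the additive error of a gradient step can be charged to $h$ as a multiplicative one. The change of step size then cancels it, so no error terms accumulate. Since $h\le 2$, a restart is paid for by a single numerical inequality.

Section 2 compares this argument with earlier ones. Section 3 recalls the ranking model. Section 4 proves the theorem, treating first one round and then the growing library. Appendix A explains two points about the text of [3].

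## 2 Related Work

The proof in [3] starts from Zinkevich's bound for projected online gradient descent [9] and applies the doubling trick (see Cesa-Bianchi and Lugosi [2]). It bounds the regret at the ends of cycles and then passes to the times between them.

The simplest earlier route we know is to apply the textbook analysis of gradient descent (Hazan [4, Theorem 3.1], Orabona [6, Chapter 2]) to every cycle, including the unfinished one. Meunier and Hendrickx [5, Lemma 3.3 and Corollary 4.5] give a recent version for exactly the step sizes used here. Starting from Zinkevich's one-step distance inequality, this route estimates three sums:

1. the squared distances weighted by the inverse step sizes, using summation by parts;
2. the step sizes themselves, using $\sum_{j\le k}j^{-1/2}\le2\sqrt k$;
3. the regrets of the cycles, using a geometric series.

We keep Zinkevich's linearization and his one-step inequality. In place of the three estimates, we need only $(z-1/z)^2\ge z^2-2$ and $5\le3\cdot2^{3/4}$.

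Closest in method are the potential-function proofs of Bansal and Gupta [1, Section 2.1]. They use $\|\theta-u\|^2/(2\eta)$ for a constant step $\eta$, and remark that decreasing steps can be treated in the same way. With decreasing steps, that potential leaves two remainders per round, one from the gradient and one from the change of step, and both must be summed. The variable part of our budget is $D^2/\eta$ minus their potential, and this shift absorbs both remainders. Weibel *et al.* [8] give a potential proof for the related follow-the-regularized-leader method with varying steps. Our square-root inequality is also familiar: in another form, it is the inductive step of Streeter and McMahan [7, Lemma 1].

Our contribution is thus a simpler argument from standard ingredients. The improved constant is incidental, and the textbook route can also reach it.

## 3 The Ranking Model

### 3.1 Random Ranking Policies

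At time $t$, the engine has a library $\mathcal L_t$, a set of possible queries $Q_t$, and a feature map $\Phi_t:Q_t\times\mathcal L_t\to\mathbb R^n$. It receives a query $q_t\in Q_t$ and a finite set $\mathcal I_t\subseteq\mathcal L_t$ of items to order.

The policy with parameter $\theta\in\mathbb R^n$ fills the list from the top. It draws each entry from the remaining items with probability proportional to $\exp(\Phi_t(q_t,I)^{\mathsf T}\theta)$. The user then reveals a preferred item $I_t\in\mathcal I_t$. Nothing is assumed about how queries and clicks are generated.

### 3.2 The K-L Cost

Let $\mu$ be the policy's distribution over rankings, and let $A$ be the event that $I_t$ is first. The cost in [3] is the least divergence $D_{\rm KL}(\nu\|\mu)$ over distributions $\nu$ supported on $A$. For such $\nu$ we have $D_{\rm KL}(\nu\|\mu)=D_{\rm KL}(\nu\|\mu(\cdot|A))-\log\mu(A)$, so the cost is $-\log\mu(A)$. Explicitly,
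$$cost_t(\theta)=\log\sum_{I\in\mathcal I_t}\exp(\psi_I^{\mathsf T}\theta),\qquad \psi_I=\Phi_t(q_t,I)-\Phi_t(q_t,I_t).$$

Let $\theta_t$ be the parameter in use, and let $p_I=\exp(\psi_I^{\mathsf T}\theta_t-cost_t(\theta_t))$. These weights sum to one, and the gradient of the cost at $\theta_t$ is $g_t=\sum_Ip_I\psi_I$. Hence, if all feature vectors at time $t$ have Euclidean norm at most $F$,
$$\|g_t\|\le2F. \tag{1}$$
Also, by concavity of the logarithm, every $u\in\mathbb R^n$ satisfies
$$cost_t(\theta_t)-cost_t(u)=-\log\sum_Ip_I\,e^{\psi_I^{\mathsf T}(u-\theta_t)}\le g_t^{\mathsf T}(\theta_t-u). \tag{2}$$
These are the only properties of the cost that we use.

## 4 A Budget for Regret in Online Ranking

As in [9], a *feasible set* is a nonempty compact convex set $\Theta\subset\mathbb R^n$. We write $\mathcal P_\Theta(y)$ for its nearest point to $y$.

Projection does not increase the distance to any $u\in\Theta$. Indeed, $\bar y=\mathcal P_\Theta(y)$ is also the nearest point to $y$ on the segment $[\bar y,u]$. Thus $(u-\bar y)^{\mathsf T}(\bar y-y)\ge0$, and expanding $\|(u-\bar y)+(\bar y-y)\|^2$ gives $\|u-y\|\ge\|u-\bar y\|$.

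### 4.1 A One-Round Bound for a Fixed Feasible Set

Fix a feasible set $\Theta$ of diameter $D>0$, a bound $F>0$ on the feature norms, and a competitor $u\in\Theta$. The closeness $h(\theta)=2-\|\theta-u\|^2/D^2$ lies in $[1,2]$ for all $\theta\in\Theta$.

**Proposition 4.1.** *Let $k\ge1$, let $\theta_t\in\Theta$, and let $\theta'=\mathcal P_\Theta\big(\theta_t-\frac{D}{2F\sqrt{2k}}\,g_t\big)$. Then*
$$cost_t(\theta_t)-cost_t(u)\le DF\Big(\sqrt{2k}\;h(\theta')-\sqrt{2(k-1)}\;h(\theta_t)\Big).$$

*Proof.* Put $z=\sqrt{2k}$, $x=(\theta_t-u)/D$ and $v=g_t/(2F)$. By (1), $\|v\|\le1$. By the projection property, $h(\theta')\ge2-\|x-v/z\|^2$. Therefore
$$\begin{aligned}
z\,h(\theta')-2v^{\mathsf T}x
&\ \ge\ z\,h(\theta_t)-1/z &&\text{by expanding the square,}\\
&\ \ge\ (z-1/z)\,h(\theta_t) &&\text{since } h(\theta_t)\ge1,\\
&\ \ge\ \sqrt{2(k-1)}\;h(\theta_t) &&\text{since } z>1 \text{ and } (z-1/z)^2\ge z^2-2 .
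\end{aligned}$$
By (2), $cost_t(\theta_t)-cost_t(u)\le DF\cdot2v^{\mathsf T}x$, and the claim follows. □

### 4.2 A Bound at All Times for a Growing Library

Time is divided into cycles $m=1,2,\dots$, where cycle $m$ consists of the times $2^{m-1}\le t<2^m$. We write $\phi(t)$ for the cycle containing $t$. Cycle $m$ has its own feasible set $\Theta_m$, of diameter $D_m$, and its own feature bound
$$F_m=\max_{t<2^m}\ \max_{q\in Q_t,\,I\in\mathcal L_t}\|\Phi_t(q,I)\|.$$
The sets $\Theta_m$ need not be nested. The following is Assumption 4.3 of [3], except that we allow equality.

**Assumption 4.2.** *There is a $K\ge0$ such that $D_mF_m\le K2^{m/4}$ for all $m\ge1$.*

> **Table 1: The GPER algorithm of [3]**
>
> For each cycle $m=1,2,\dots$, choose any $w_{m,0}\in\Theta_m$. Then, for $k=1,\dots,2^{m-1}$:
>
> 1. At time $t=2^{m-1}+k-1$, rank $\mathcal I_t$ with the parameter $\theta_t=w_{m,k-1}$.
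> 2. Observe $I_t$ and compute $g_t=\nabla cost_t(\theta_t)$.
> 3. Set $w_{m,k}=\mathcal P_{\Theta_m}\Big(\theta_t-\dfrac{D_m}{2F_m\sqrt{2k}}\,g_t\Big)$. If $F_m=0$, then $g_t=0$ and no step is taken.

Table 1 of [3] prints a plus sign in the update. This is a misprint: Section 4.1 of that paper has the minus sign, and the theorem is false without it (see Appendix A).

Regret is measured against a fixed parameter, projected onto whichever set is currently feasible:
$$\mathcal R(T)=\sum_{t=1}^Tcost_t(\theta_t)-\inf_{\theta\in\mathbb R^n}\sum_{t=1}^Tcost_t\big(\mathcal P_{\Theta_{\phi(t)}}(\theta)\big).$$

**Theorem 4.3** (Theorem 4.4 of [3], with a smaller constant). *Under Assumption 4.2, for every sequence of queries, item sets, feature maps and clicks, every choice of restart points, and every $T\ge1$, GPER satisfies*
$$\mathcal R(T)\le5K(2T)^{3/4}\le10K(T^{3/4}+1).$$
*In particular, its average regret is at most $10KT^{-1/4}$.*

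*Proof.* Fix any $u_m\in\Theta_m$ for each $m$, and let $h_m(\theta)=2-\|\theta-u_m\|^2/D_m^2$, with $h_m=2$ if $D_m=0$. Let $S$ denote the running total of $cost_t(\theta_t)-cost_t(u_{\phi(t)})$ since time $1$. We show by induction along the run that, after $k$ rounds of cycle $m$, where $0\le k\le 2^{m-1}$,
$$S\ \le\ 3K2^{3m/4}+D_mF_m\sqrt{2k}\;h_m(w_{m,k}). \tag{3}$$
Since $D_mF_m\le K2^{m/4}$, $\sqrt{2k}\le2^{m/2}$ and $h_m\le2$, inequality (3) implies
$$S\le5K2^{3m/4}. \tag{4}$$

Initially $S=0$, so (3) holds.

*A round preserves (3).* By Proposition 4.1, the increment of the left side is at most that of the right side. If $D_mF_m=0$, the cost is constant on $\Theta_m$ and neither side changes.

*A restart preserves (3).* At the end of cycle $m$, (4) gives $S\le5K2^{3m/4}\le3K2^{3(m+1)/4}$, because $5^4=625\le648=3^4\cdot2^3$. This is (3) for cycle $m+1$ and $k=0$, whatever the restart point.

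Thus (4) holds at time $T$ with $m=\phi(T)$. Since $2^m\le2T$, we obtain $S\le5K(2T)^{3/4}$. Finally, take $u_m=\mathcal P_{\Theta_m}(\theta)$ and the supremum over $\theta\in\mathbb R^n$. □

**Remark 4.4.** *The proof applies to each realized sequence, so users may react to the rankings they have seen. Since it uses only (1) and (2), it also covers any differentiable convex losses whose gradients in cycle $m$ have norm at most $2F_m$. This includes the Online RankNet loss of [3, Section 5.1].*

**Practical Example.** *In the running example of [3], item $i$ has the unit coordinate vector $e_i$ as its feature, and $\Theta_m$ is a ball of radius $\alpha2^{m/4}$ for some $\alpha>0$. Then $F_m=1$ and $D_m=2\alpha2^{m/4}$, so Assumption 4.2 holds with equality for $K=2\alpha$. Theorem 4.3 gives $\mathcal R(T)\le10\alpha(2T)^{3/4}<17\alpha T^{3/4}$, compared with $20\alpha(T^{3/4}+1)$ in [3].*

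## 5 Conclusion

We have derived the guarantee for ranking in a growing library from the single invariant (3). Its first term is a reserve that covers all completed cycles. Its second term pays for the current cycle one round at a time. That term is zero when a cycle opens, which is why the feasible set, the competitor and the parameter can all be replaced at that moment. The invariant holds after every round, so times in the middle of a cycle need no separate treatment.

## A Two Points about the Original Text

Nothing in this appendix is used in the proof above. Take two items $a$ and $b$ with scalar features $1$ and $0$. Let $\Theta_m=[-1,1]$, and start every cycle at $-1$. Assumption 4.2 holds strictly with $K=2$. A click on $a$ costs $\log(1+e^{-\theta})$, and a click on $b$ costs $\log(1+e^{\theta})$.

**The sign of the update.** Suppose that every user clicks on $a$. The gradient is negative, so an update with a plus sign stays at $-1$ forever. Against the best parameter $\theta=1$, each round loses $\log(1+e)-\log(1+e^{-1})=1$. Thus $\mathcal R(T)=T$, and the theorem must be read with the minus sign.

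**Times inside a cycle.** Appendix B of [3] deduces the bound inside a cycle from the bounds at the ends of cycles. This needs a further argument, because regret can decrease. If the first two clicks are $a$ and $b$, then $\theta_1=\theta_2=-1$, since both rounds open a cycle, and
$$\mathcal R(1)=1,\qquad \mathcal R(2)=\log\frac{2+e+e^{-1}}{4}<1.$$
The omission is easily repaired by applying the fixed-set bound to the unfinished cycle. It does not arise in our proof.
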